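\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\G}{\mathbf G}
\newcommand{\St}{\mathbf S}
\newcommand{\w}{\mathbf w}
\newcommand{\Ex}{\mathbb E}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\par\smallskip\noindent{\it #1}}

\begin{document}

\title{Communication Complexity of Channels at Finite Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For finite sets of states and measurements, an exact one-way classical
simulation of $N$ uses of a channel is known to cost $N\cD+O(\log N)$ bits,
where $\cD$ is a minimal classical capacity. We determine the logarithmic term
under a strict complementarity condition. It is $(\tau/2)\log N+o(\log N)$,
where $\tau$ is given by a single-copy optimization and can take every value in
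$[0,1]$. The lower bound holds without the condition. If an optimal prior has
full support, then $\tau$ is $0$ or $1$ and the remainder is bounded. For noisy
channels we also remove the restriction to finite sets. Every nonconstant
finite-dimensional quantum channel whose outputs all have full rank costs
$N\cD+\frac12\log N+O(\log\log N)$ bits when all states and measurements are
allowed. The same holds in any finite-dimensional probabilistic theory if the
received states stay away from the boundary and are not all indistinguishable.
\end{abstract}

\maketitle

The power of a quantum channel can be measured by the classical communication
needed to replace it. A sender knows the prepared state and a receiver knows the
measurement. Using shared randomness and one message, they must reproduce the
outcome statistics exactly. The least cost of doing so is the communication
complexity of the channel. It limits the saving that the channel can bring to a
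one-way task, and it is defined equally well in any general probabilistic
theory.

Montina, Pfaffhauser and Wolf~\cite{mpw} proved that, for finite sets of states
and measurements, the cost per copy of $N$ parallel simulations tends to the
least capacity $\cD$ in an explicit set of classical channels. Their one-shot
bound, based on Ref.~\cite{harsha}, places the excess over $N\cD$ between $0$
and $2\log N+O(1)$. Later one-shot bounds reduce the factor $2$ to
$1$~\cite{lieg}. A dual formula for $\cD$ was found in Ref.~\cite{mw}. With all
states and measurements of a finite-dimensional system, the expected cost is now
known to be finite~\cite{csb}, although the message length cannot be bounded in
Hilbert space dimension four or more~\cite{gois}.

The logarithmic term is understood in a simpler problem, the synthesis of one
prescribed classical channel for a known memoryless source. There, under moment
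conditions, its coefficient is $0$ for singular channels and $1/2$ for all
others~\cite{sw,fsw}. Hill, Alajaji, Linder and Flamich~\cite{hill} obtained
this from a one-shot formula accurate to $\log e$ bits, and Li~\cite{li} refined
the finite-length upper bound. Fan~\cite{fan} studied the related problem in
which the channel is chosen under a distortion constraint. These results do not
settle the problem of Ref.~\cite{mpw}. In that problem only the marginals of the
classical channel are prescribed, the protocol may correlate the copies, and the
cost refers to the worst source.

In this paper, we find the logarithmic term for finite sets of states and
measurements that satisfy a regularity condition (Theorem~1). The alternative
between $0$ and $1/2$ no longer holds: every intermediate coefficient occurs. We
then show that the coefficient is $1/2$ for strictly noisy channels with
arbitrary sets of states and measurements (Theorem~2). We illustrate the results
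with the depolarizing channel of Ref.~\cite{mpw} and with a family that realizes
the intermediate coefficients.

We use the scenario of Ref.~\cite{mpw}. A {\it game} $\G$ consists of a set
$\St$ of states, a set of measurements with finitely many outcomes each, and
probabilities $P(a|s,m)$. For a quantum channel $\mathcal L$, these are
$P(a|s,m)=\mathrm{Tr}[\hat E_{a|m}\mathcal L(s)]$. The game is {\it finite} if
both sets are finite. In a protocol, the parties share a random variable $y$.
Alice sends a message $k$ from a countable set, with a probability depending on
$s$ and $y$. Bob outputs $a$ with a probability depending on $k$, $y$ and $m$.
The resulting distribution must be $P(a|s,m)$. The cost is the supremum of
$H(K|Y)$ over all priors on $s$.

The game $\G^N$ has $N$-tuples of states and of measurements as inputs, and its
probabilities are products. Each of Bob's outputs may depend on all his
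settings. We write $\cC_N$ for the infimum of the cost of $\G^N$. Logarithms are
binary, and the constants in $O(\cdot)$ may depend on $\G$ but not on $N$.

For a finite game with $M$ measurements, let $\Omega$ be the set of arrays
$\w=(w_1,\dots,w_M)$ of outcomes. Let $\cV_s$ be the set of distributions on
$\Omega$ whose $m$-th marginal is $P(\cdot|s,m)$ for every $m$. Let $\cV$ be the
set of channels $W$ with $W_s\equiv W(\cdot|s)\in\cV_s$ for every $s$. The rate
found in Ref.~\cite{mpw} is
\begin{equation}\label{rate}
\cD=\min_{W\in\cV}\max_\pi I(\pi,W)=\max_\pi\min_{W\in\cV}I(\pi,W).
\end{equation}
A channel attaining the outer minimum, or a prior attaining the outer maximum,
is called {\it optimal}. We recall that
$I(\pi,W)=\min_q\sum_s\pi(s)D(W_s\|q)$, where $D$ is the relative entropy, and
that the capacity of $W$ is $\min_q\max_sD(W_s\|q)$~\cite{cover}.

\head{Definition.} A state of a finite game is {\it essential} if some optimal
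prior gives it positive weight. The set of essential states is $\St_0$. The game
is {\it regular} if there are $W\in\cV$ and $q$ such that $D(W_s\|q)\le\cD$ for
all $s$, with strict inequality for all $s\notin\St_0$. A channel $T$ is
{\it singular} on a set of states if, for each output $z$, the nonzero values of
$T(z|s)$ on this set coincide. Finally, $\tau$ is the least $t\in[0,1)$ for
which there are $W,W'\in\cV$ and distributions $q,q'$, with $W'$ singular on
$\St_0$, such that
\begin{equation}\label{tau}
tD(W_s\|q)+(1-t)D(W'_s\|q')\le\cD\qquad\text{for all }s\in\St.
\end{equation}
Here $0\cdot\infty=0$. If there is no such $t$, then $\tau=1$.
\medskip

The least value exists by compactness and lower semicontinuity. In words, a
public coin selects between $W$ and $W'$, and $\tau$ is the least probability of
$W$ that is compatible with capacity $\cD$. Optimal priors form a convex set, so
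we can fix one, $\rho$, whose support is $\St_0$. Regularity is strict
complementarity in the problem~(\ref{rate}). It is automatic when $\St_0=\St$,
for instance when the symmetries of the game act transitively on the states.

A {\it model} of a game with finitely many states is a channel $T(z|s)$ with
finitely many outputs, together with response probabilities $\xi(a|z,m)$, such
that $\sum_zT(z|s)\xi(a|z,m)=P(a|s,m)$. Every $W\in\cV$ is a model. A model is
singular if $T$ is singular on all of $\St$. Our first two lemmas adapt the
rejection sampling analysis of Ref.~\cite{hill} to games and to an unknown
prior.

\head{Lemma 1.} Let $\G$ have finitely many states, and let $F(\G)$ be the least
capacity of a singular model. Then
\[
F(\G)\le\cC_1\le F(\G)+\log e .
\]
Moreover, $F(\G)$ is the supremum of $F$ over the subgames with finitely many
measurements.

\pf{Proof.} Merge the outputs of a singular model that are reached from the same
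set $A$ of states. The model becomes $T(A|s)=\mu(A)\,1[s\in A]$, with
$\sum_{A\ni s}\mu(A)=1$. Both before and after merging, the posterior is
$\pi(\cdot|A)$ and
\begin{equation}\label{info}
I(\pi,T)=\Ex\log[1/\pi(A)].
\end{equation}
The vectors $\mu$ form a compact set on which the capacity is continuous. Those
admitting response probabilities for a given $m$ form a closed subset. The
finite intersection property gives the existence of the minimum and the last
claim.

Given a protocol, move Alice's private randomness into $y$. This does not
increase $H(K|Y)$. Let $A$ be the set of states that produce the same message as
$s$ for the given $y$. The channel $s\to A$ is a singular model, in which Bob's
response is averaged over $y$. By Eq.~(\ref{info}), its mutual information is
$H(K|Y)$ for every prior. Hence $F(\G)\le\cC_1$.

Conversely, put $\zeta=\sum_A\mu(A)$ and $\beta=1-1/\zeta$. The parties share
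independent sets $A_1,A_2,\dots$ with law $\mu/\zeta$, and Alice sends the first
$j$ with $s\in A_j$. The selected set has law $T(\cdot|s)$. Given $y$, message
$j$ has probability $x_j=\pi(A_j\setminus\bigcup_{i<j}A_i)$, and
$\Ex[x_j|A_j]=\beta^{j-1}\pi(A_j)$. Concavity of $-x\log x$ gives
\[
H(K|Y)\le\sum_{j,A}\frac{\mu(A)}{\zeta}\beta^{j-1}\pi(A)
\log\frac1{\beta^{j-1}\pi(A)}
=I(\pi,T)+(\zeta-1)\log\frac{\zeta}{\zeta-1}.
\]
The last term is at most $\log e$, and the protocol does not depend on $\pi$.
$\square$

\head{Lemma 2.} Let $T$ be a model, $Q$ a distribution and $g$ a real function
on its outputs, and $b>0$. There are a singular model $\hat T$ and a
distribution $\hat Q$ such that, for every $s$,
\[
D(\hat T_s\|\hat Q)\le D(T_s\|Q)+\log b+\frac{2(\kappa_s+2)}b,\qquad
\kappa_s\equiv\sum_zT(z|s)\,|\log T(z|s)-g(z)|.
\]

\pf{Proof.} Append to $z$ a variable $u$ that is uniform on $(0,T(z|s))$. The
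pair has density $1[u<T(z|s)]$. Compare it with the probability density
\[
Q(z)\,\frac{\log e}{2bu}\,e^{-|\log u-g(z)|/b}.
\]
Since $\log T(z|s)-\log u$ is nonnegative with mean $\log e$, the relative
entropy is at most
\[
D(T_s\|Q)-\log e+\log\frac{2b}{\log e}+\frac{\log e}{b}(\kappa_s+\log e).
\]
This is below the stated bound. Now replace $u$ by the set
$\{s':T(z|s')>u\}$. The resulting model is singular, and the relative entropy
does not increase. $\square$
\medskip

Suppose that $W\in\cV$, that $D(W_s\|q)\le d$ for all $s$, and that
$\log(W_s/q)$ has variance at most $v$ under each $W_s$. Apply Lemma~2 to
$T=W^{\otimes N}$ with $Q=q^{\otimes N}$, $g=\log Q+Nd$ and $b=4+\sqrt{Nv}$. For
an input $s^N=(s_1,\dots,s_N)$, put $\Delta=Nd-\sum_iD(W_{s_i}\|q)\ge0$. Then
$\kappa_{s^N}\le\Delta+\sqrt{Nv}$, so
\begin{equation}\label{product}
D(\hat T_{s^N}\|\hat Q)\le Nd-\Delta/2+\log(4+\sqrt{Nv})+2 .
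\end{equation}

The lower bounds use the duality of Montina and Wolf~\cite{mw}. Call a function
$h$ on $\Omega$ {\it additive} if $h(\w)=\sum_m\lambda(m,w_m)$. Its mean is the
same under all elements of $\cV_s$, and we denote it by $\langle h\rangle_s$.

\head{Lemma 3.} For a finite game there are additive functions $f_s$,
$s\in\St_0$, with the following properties. The value $f_s(\w)$ is finite if
$P(w_m|s,m)>0$ for all $m$, and is $-\infty$ otherwise. Furthermore,
\begin{equation}\label{dual}
Z(\w)\equiv\sum_{s\in\St_0}\rho(s)2^{f_s(\w)}\le1\quad\text{for all }\w,
\qquad\langle f_s\rangle_s=\cD\quad\text{for all }s\in\St_0.
\end{equation}
The inequality $Z\le1$ alone implies that every channel $W$ into $\Omega$ and
every $q$ satisfy
\begin{equation}\label{weak}
\sum_s\rho(s)D(W_s\|q)\ge\sum_{s,\w}\rho(s)W(\w|s)f_s(\w).
\end{equation}
When the two sides are finite, they are equal if and only if $W_s=q\,2^{f_s}$
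for all $s\in\St_0$.

\pf{Proof.} The difference of the two sides of Eq.~(\ref{weak}) is the relative
entropy of $\rho W$ from the measure $\rho\,q\,2^f$, whose mass is at most one.
This proves the last two statements.

For existence, consider nonnegative $p(s,\w)$ on the pairs where $f_s(\w)$ is to
be finite, and let
\[
J(p)=\sum_{s,\w}p(s,\w)\log\frac{p(s,\w)}{\rho(s)\sum_{s'}p(s',\w)}.
\]
This function is finite, convex and homogeneous of degree one. Its minimum under
the linear constraints $p(s,\cdot)/\rho(s)\in\cV_s$ is $\cD$. The product of the
marginals is a strictly positive feasible point, so Lagrange multipliers exist
(Theorem~28.2 of Ref.~\cite{rock}). They give additive $f_s$ with
\[
J(p)-\sum_{s,\w}p(s,\w)f_s(\w)\ge\cD-\sum_s\rho(s)\langle f_s\rangle_s
\]
for all $p\ge0$, with equality at the minimizer. By homogeneity the right side
is zero. Taking $p=\rho\,2^f/Z$ at a single $\w$ gives $-\log Z(\w)\ge0$.

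Finally, take $W\in\cV$ and $q$ with $D(W_s\|q)\le\cD$ for all $s$. Then
Eq.~(\ref{weak}) is an equality. Hence $\langle f_s\rangle_s=D(W_s\|q)=\cD$ on
$\St_0$. $\square$
\medskip

We can now state the first main result.

\head{Theorem 1.} Let $\G$ be a finite game, and let $R_N=\cC_N-N\cD$.
\begin{enumerate}
\item[(i)] We have $\frac\tau2\log N-o(\log N)\le R_N\le\frac12\log N+O(1)$.
\item[(ii)] If $\G$ is regular, then $R_N=\frac\tau2\log N+o(\log N)$.
\item[(iii)] Suppose that every state is essential. If some optimal channel is
singular, then $\tau=0$ and $0\le R_N\le\log e$ for all $N$. Otherwise $\tau=1$
and $R_N=\frac12\log N+O(1)$.
\item[(iv)] Every number in $[0,1]$ is the value of $\tau$ for some regular game
with two measurements.
\end{enumerate}

Parts (i)--(iii) are proved in the appendix, and part (iv) follows from the
examples below. The mechanism is as follows. By Lemma~1, a protocol amounts to a
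singular model. The log-likelihood of $N$ copies of a nonsingular channel
fluctuates by about $\sqrt N$, and making the model singular reveals its value,
at a price of $\frac12\log N$ bits. A singular channel avoids this price.
However, the worst source can insert of the order of $\log N$ inessential
states, which may be expensive for the singular channel and cheap for the other
one. The best reply is to toss a coin between the two. The appendix also shows
that regularity cannot be dropped from part (ii).

Theorem~1 concerns finite games, whereas a physical channel accepts a continuum
of states and measurements. In a general probabilistic theory, the states that
reach Bob lie in a finite-dimensional compact convex set $\cK$, and each
measurement is an affine map from $\cK$ to a probability simplex. For such a
game we define $\cD$ as the supremum of the rate~(\ref{rate}) over its finite
subgames.

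\head{Theorem 2.} Let $\G$ have any set of measurements on $\cK$, and any set of
states whose closure lies in the relative interior of $\cK$. Suppose that some
measurement has different statistics on two of the states. Then $0<\cD<\infty$
and
\[
\tfrac12\log N-O(1)\le\cC_N-N\cD\le\tfrac12\log N+\log\log N+O(1).
\]

This applies to every nonconstant finite-dimensional quantum channel whose
outputs all have full rank, with all input states and either all finite-outcome
measurements or all projective ones. In particular, it applies to depolarizing
channels of any finite dimension and any visibility $0<\gamma<1$. For these
channels it also justifies the passage from finite games to the whole channel,
which is stated without proof in Ref.~\cite{mpw}. The proof is in the appendix.
It approximates $\G$ by finite games that grow with $N$, so its main task is to
obtain constants that do not depend on the size of the game.

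To illustrate Theorem~1, consider the planar qubit game of Ref.~\cite{mpw}. It
has states $s=1,\dots,2M$, measurements $m=1,\dots,M$ with $M\ge2$, and
\[
P(a|s,m)=\tfrac12\left[1+a\gamma\cos\frac{\pi(s-m)}M\right],\qquad a=\pm1,\quad
0<\gamma\le1 .
\]
By symmetry the uniform prior is optimal, and we take it as $\rho$. Suppose that
an optimal channel $W$ is singular. By Lemma~3, $W_s=q\,2^{f_s}$, so an array
with $q(\w)>0$ is reached from every state compatible with it. For $\gamma<1$
all states are compatible with all arrays. Then $W_s$ is independent of $s$,
which is impossible.

For $\gamma=1$, an array is compatible with exactly $M$ states, namely $m$ if
$w_m=1$ and $m+M$ if $w_m=-1$. Hence $W(\w|s)=2q(\w)$ on these states, and
$\Ex_q[w_mw_{m'}]=\cos[\pi(m-m')/M]$. For $M\ge3$, the Bell inequality
$w_1w_2+w_2w_3-w_1w_3\le1$ would give $\cos(\pi/M)\le\cos^2(\pi/M)$, which is
false. For $M=2$, the only channel in $\cV$ is singular and has capacity one.
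Therefore
\[
\cC_N=N\cD+\tfrac12\log N+O(1)\qquad\text{unless }(M,\gamma)=(2,1),
\]
and in the exceptional case $N\le\cC_N\le N+\log e$. The choice $M=2$,
$\gamma<1$ realizes $\tau=1$ in part (iv).

We next realize any prescribed $t_0\in[0,1)$. Put $d=\frac34\log3$ and
$c=d-1+\frac{t_0}2\log3$. Since $0<2c<3$, there is a distribution $\varphi$ on
$\{1,\dots,8\}$ whose relative entropy from the uniform one is $2c$. The game
has the states $1,\dots,8$, $\circ$ and $*$, and two measurements.
\begin{itemize}
\item On the first nine states, measurement~1 is blank with probability $3/4$.
Otherwise it returns $s$ if $s$ is a number, and a uniformly random number if
$s=\circ$. Measurement~2 is blank with probability $1/4$, and otherwise tells
whether $s=\circ$.
\item On $*$, each measurement is blank with probability $1/2$. Otherwise
measurement~1 returns a sample of $\varphi$, and measurement~2 answers yes with
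probability $1/3$.
\end{itemize}
Let $\rho$ give weight $1/12$ to each number and $1/3$ to $\circ$, and let
$\bar P$ be the average of $P$ under $\rho$. Set
$f_s(\w)=\sum_m\log[P(w_m|s,m)/\bar P(w_m|m)]$. The distribution of
measurement~1, averaged over the eight numbers, is the same as for $\circ$. It
follows that $Z\equiv1$. Also $\langle f_s\rangle_s=d$ on the nine states. By
Eq.~(\ref{weak}), $I(\rho,W)\ge d$ for all $W\in\cV$.

On the nine states, let $W$ make exactly one result blank, and let $W'$ make
result~1 blank whenever result~2 is blank. Let $q,q'$ be their output
distributions under $\rho$. Then $W_s=q\,2^{f_s}$, $W'_s=q'2^{f_s}$, and $W'$ is
singular on these states. On $*$, let $W$ make exactly one result blank, and let
$W'$ make both or neither blank, with independent nonblank results. We find
\begin{equation}\label{star}
D(W_*\|q)=c+\tfrac12\log\tfrac43=d-\tfrac{1-t_0}2\log3,\qquad
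D(W'_*\|q')=c+1=d+\tfrac{t_0}2\log3 .
\end{equation}
Thus $\cD=d$, the only inessential state is $*$, the game is regular, and
$\tau\le t_0$.

Conversely, take any solution of Eq.~(\ref{tau}) with $t<1$. Averaging over
$\rho$ and using Eq.~(\ref{weak}) gives $W'_s=q'2^{f_s}$ on $\St_0$, and
$W_s=q\,2^{f_s}$ if $t>0$. Hence $q'$, and $q$ if $t>0$, have the marginals
$\bar P$. Data processing to result~1 shows that $D(W_*\|q)$ is at least the
first value in Eq.~(\ref{star}). Singularity forces $q'$ to vanish on the arrays
(number, blank). So $q'$ gives the double blank probability $1/4$, and gives
each number in result~1 probability $1/32$. Since $D(W'_*\|q')$ is finite, the
two blanks must coincide under $W'_*$. Data processing then gives
$D(W'_*\|q')\ge c+1$. Therefore $t\ge t_0$, and $\tau=t_0$.

In conclusion, we have found the logarithmic correction to the asymptotic
communication complexity for regular finite games, and for strictly noisy
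channels with unrestricted states and measurements. For regular games the
coefficient is given by a single-copy problem and ranges over all of $[0,1/2]$.
Three questions remain. For irregular finite games with $\tau<1$, we have only
bounds on the coefficient. Theorem~2 does not cover a noiseless channel with a
continuum of states. Finally, we do not know whether its $\log\log N$ term is
necessary.

\appendix
\section{Appendix}

We use the Kolmogorov--Rogozin inequality~\cite{rogozin} in the following form.
Let $L_1,\dots,L_N$ be independent and $0<\ell\le1$. Suppose that, for at least
$k$ indices, every closed interval of length $\ell$ contains $L_i$ with
probability at most $1-c$. Then every interval of length one contains
$\sum_iL_i$ with probability at most $\chi=C_0/(\ell\sqrt{ck})$, where $C_0$ is
an absolute constant. The tail estimate in the next proof follows Lemma~47 of
Ref.~\cite{ppv}.

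\head{Lemma 4.} Let $\pi$ be a distribution on a finite set, and let
$r=r_1\otimes\dots\otimes r_N$ with $r_i\ll\pi$. Suppose that the variables
$L_i=\log(r_i/\pi)$ satisfy the hypothesis above under $r$. Then every set $A$
with $\pi^N(A)>0$ satisfies
\[
D\big(\pi^N(\cdot|A)\,\|\,r\big)\ge\tfrac12\log(ck\ell^2)-\log(2eC_0).
\]

\pf{Proof.} We may assume that the left side is finite. Put $L=\sum_iL_i$.
Splitting $[x,\infty)$ into unit intervals gives
\[
\pi^N(L\ge x)=\Ex_r[2^{-L};L\ge x]\le2\chi\,2^{-x}.
\]
Hence $\pi^N(L\ge x|A)\le2^{x_0-x}$, where $x_0=\log[2\chi/\pi^N(A)]$. The mean
of $L$ under $\pi^N(\cdot|A)$ is therefore at most $x_0+\log e$. The relative
entropy equals $\log[1/\pi^N(A)]$ minus this mean. $\square$

\pf{A decomposition of the cost.} Take a finite game and a singular model of
$\G^N$ with capacity $F(\G^N)$. Draw the states $s_1,\dots,s_N$ independently
from a prior $\pi$, and let $A$ be the output. Given $A$, run Bob's response to
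the setting $(m,\dots,m)$ once for each $m$, independently. Let $w^i_m$ be the
$i$-th outcome of run $m$. Put $\w^i=(w^i_1,\dots,w^i_M)$ and
$\mathcal O=(A,\w^1,\dots,\w^N)$. Two facts hold for every such model.
\begin{itemize}
\item[(a)] The posterior of $s^N$ given $\mathcal O$ is $\pi^N(\cdot|A)$. We
denote its marginals by $p_i$.
\item[(b)] For each fixed $m$, the pairs $(s_i,w^i_m)$ are independent with law
$\pi(s)P(a|s,m)$.
\end{itemize}
Let $h_s$ be additive functions, which may depend on $\mathcal O$, such that
$h_{s_i}(\w^i)$ is almost surely finite. Define
\[
Z_i=\sum_s\pi(s)2^{h_s(\w^i)},\qquad r_i(s)=\frac{\pi(s)2^{h_s(\w^i)}}{Z_i},
\qquad X=D\big(\pi^N(\cdot|A)\,\|\,r\big)-\sum_i\log Z_i .
\]
Expanding the relative entropy shows that
$X=\log[1/\pi^N(A)]-\Ex[\sum_ih_{s_i}(\w^i)|\mathcal O]$. Lemma~1 and
Eq.~(\ref{info}) give
\begin{equation}\label{decomp}
\cC_N\ge\Ex\sum_ih_{s_i}(\w^i)+\Ex X .
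\end{equation}
Suppose that $\sum_iZ_i\le N$. Then $-\sum_i\log Z_i\ge\sum_i(1-Z_i)\ge0$. Also,
the relative entropy from the product $r$ is at least $\sum_iD(p_i\|r_i)$. With
Pinsker's inequality we obtain
\begin{equation}\label{pinsker}
X\ge D\big(\pi^N(\cdot|A)\,\|\,r\big),\qquad
\frac1N\sum_i\|p_i-r_i\|_1\le\sqrt{\frac{2X}N},\qquad
\frac1N\sum_i(1-Z_i)\le\frac XN .
\end{equation}
For $\pi=\rho$ and $h=f$, Eq.~(\ref{decomp}) becomes
\begin{equation}\label{basic}
\cC_N\ge N\cD+\Ex X,\qquad X\ge0 .
\end{equation}

\pf{Proof of Theorem 1, upper bounds.} Apply Eq.~(\ref{product}) to an optimal
channel, with $d=\cD$. Lemma~1 then gives the upper bound in (i). If an optimal
channel $W$ is singular, then $W^{\otimes N}$ is a singular model of capacity
$N\cD$. So $R_N\le\log e$, and $R_N\ge0$ by Eq.~(\ref{basic}).

For (ii), let $\G$ be regular with $\tau<1$. Take a solution of Eq.~(\ref{tau})
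with $t=\tau$. If $\tau=0$, omit all references to $W$ below. Averaging
Eq.~(\ref{tau}) over $\rho$ and using Lemma~3 gives
\begin{equation}\label{equal}
D(W_s\|q)=D(W'_s\|q')=\cD\qquad\text{for }s\in\St_0 .
\end{equation}
These relative entropies are finite on all of $\St$.

Let $\eta>0$ bound from below the slack of the inessential states in the
definition of regularity. Let $n$ be the number of inessential entries of $s^N$,
and put $n_0=\lceil\eta^{-1}\log N\rceil$. If $n>n_0$, apply
Eq.~(\ref{product}) to the channel in that definition. Since $\Delta\ge\log N$,
the relative entropy is at most $N\cD+O(1)$.

If $n\le n_0$, we apply Lemma~2 twice. For $W^{\otimes N}$, take
$Q=q^{\otimes N}$, $g=\log Q+N\cD$ and $b=\sqrt N$. By Eq.~(\ref{equal}),
$\kappa_{s^N}=O(n_0+\sqrt N)$. The relative entropy is thus at most
\[
\sum_iD(W_{s_i}\|q)+\tfrac12\log N+O(1).
\]
For $W'^{\otimes N}$, take $Q=q'^{\otimes N}$, $b=n_0$ and
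$g=\sum_ig_1(\w^i)$. Here $2^{g_1(\w)}$ is the common nonzero value of
$W'(\w|s)$ on $\St_0$, and $g_1(\w)=0$ if there is none. Only inessential
entries contribute to $\kappa_{s^N}$, so $\kappa_{s^N}=O(n_0)$. The relative
entropy is at most
\[
\sum_iD(W'_{s_i}\|q')+\log n_0+O(1).
\]
Use the first model with probability $\tau$ and the second otherwise, and record
the choice in the output. The result is singular. By Eq.~(\ref{tau}), its
relative entropy from the corresponding mixture of reference distributions is at
most $N\cD+\frac\tau2\log N+\log n_0+O(1)$.

Finally, record in the output whether $n>n_0$. This preserves singularity and
costs one more bit. Lemma~1 gives $R_N\le\frac\tau2\log N+\log\log N+O(1)$.

\pf{Proof of Theorem 1, lower bounds.} For a distribution $q$ on $\Omega$, let
\[
\delta(q)=\sum_{s\in\St_0}\sum_{m,a}\rho(s)
\Big|\sum_{\w:\,w_m=a}q(\w)2^{f_s(\w)}-P(a|s,m)\Big| .
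\]
Let $U$ be the set of arrays at which $f_s(\w)$ takes at least two distinct
finite values as $s$ ranges over $\St_0$. Define the compact convex sets
\[
\cQ_1=\{q:\delta(q)=0\},\qquad\cQ_0=\{q\in\cQ_1:q(U)=0\}.
\]
For $q\in\cQ_1$ and $s\in\St_0$, the distribution $q\,2^{f_s}$ lies in $\cV_s$
and has relative entropy $\cD$ from $q$. For $q\in\cQ_0$, these distributions
form a channel that is singular on $\St_0$.

{\it Step 1: the weights of the inessential states.} For $s\notin\St_0$ and
$\Lambda>0$, let
\begin{equation}\label{trunc}
d_s^\Lambda(q)=\max_h\Big[\langle h\rangle_s-\log\sum_\w q(\w)2^{h(\w)}\Big],
\end{equation}
where $h$ is additive with coefficients in $[-\Lambda,\Lambda]$. This function
of $q$ is nonnegative, continuous and convex. The Gibbs variational principle
and the minimax theorem give
\[
d_s^\Lambda(q)=\min_u\Big[D(u\|q)+\Lambda\sum_{m,a}|u(w_m=a)-P(a|s,m)|\Big],
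\]
where $u$ ranges over all distributions on $\Omega$. Hence $d_s^\Lambda(q)$
increases to $\min_{u\in\cV_s}D(u\|q)$ as $\Lambda\to\infty$.

By Eq.~(\ref{basic}) we may assume that $\tau>0$. Suppose first that $\cQ_0$ is
nonempty, and fix $0\le\tau'<\tau$. Let $\Gamma_\Lambda$ be the set of vectors
$(x_0,(x_s)_{s\notin\St_0})$ such that
\[
x_0\ge t,\qquad x_s\ge t\,d_s^\Lambda(q)+(1-t)\,d_s^\Lambda(q')-\cD
\]
for some $t\in[0,1]$, $q\in\cQ_1$ and $q'\in\cQ_0$. This set is closed and
convex.

For large $\Lambda$ it does not contain $(\tau',0)$. Otherwise the triples
$(t,q,q')$ that place this point in $\Gamma_\Lambda$ would form a decreasing
family of nonempty compact sets. A common element would solve Eq.~(\ref{tau})
with $t\le\tau'$, contrary to the definition of $\tau$.

Fix such a $\Lambda$, and strictly separate $(\tau',0)$ from $\Gamma_\Lambda$ by
a linear form. Its coefficients $(\nu_0,(\nu_s))$ are nonnegative. An optimal
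channel shows that $(1,0)\in\Gamma_\Lambda$, so $\nu_0>0$. Normalize
$\nu_0=1/2$, and put
\[
\Psi(q)=\sum_{s\notin\St_0}\nu_s\,[d_s^\Lambda(q)-\cD].
\]
The choices $t=1$ and $t=0$ give $\Psi+\frac12>\frac{\tau'}2$ on $\cQ_1$ and
$\Psi>\frac{\tau'}2$ on $\cQ_0$. It follows that, for some $\varepsilon>0$,
\begin{equation}\label{sep}
\delta(q)\le\varepsilon\quad\Longrightarrow\quad
\Psi(q)+\tfrac12\,1[q(U)\ge\varepsilon]\ge\tfrac{\tau'}2 .
\end{equation}
Indeed, counterexamples with $\varepsilon\to0$ would have a limit point in
$\cQ_1$. If their indicator is $1$ along the subsequence, the limit violates the
first strict inequality. If it is $0$, the limit lies in $\cQ_0$ and violates
the second.

If $\cQ_0$ is empty, then $q(U)$ is bounded away from zero on a neighborhood of
$\cQ_1$. In this case Eq.~(\ref{sep}) holds with all $\nu_s=0$ and with
$\tau'=1$.

{\it Step 2: the source.} Put $\theta_s=\nu_s(\log N)/N$ and
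$\theta=\sum_s\theta_s$. For large $N$, let $\pi=(1-\theta)\rho$ on $\St_0$ and
$\pi(s)=\theta_s$ elsewhere. Let $\hat q$ be the empirical distribution of
$\w^1,\dots,\w^N$. For $s\in\St_0$ take $h_s=f_s$. For the other states take a
maximizer in Eq.~(\ref{trunc}) at $\hat q$, shifted by a constant so that
$\sum_\w\hat q(\w)2^{h_s(\w)}=1$.

For $s\notin\St_0$, the coefficients of $h_s$ are bounded by $(M+1)\Lambda$, and
$\langle h_s\rangle_s=d_s^\Lambda(\hat q)$. By Eq.~(\ref{dual}), we also have
$\sum_iZ_i\le N$ and $Z_i\le1+O(\theta)$.

The sum $\sum_{i:s_i=s}h_s(\w^i)$ is a linear combination of the counts
$\#\{i:s_i=s,\ w^i_m=a\}$. By (b), each count is binomial with mean
$N\pi(s)P(a|s,m)$. For essential $s$ the coefficients are fixed, and the sum has
mean $N\pi(s)\cD$. For inessential $s$ they are random but bounded, and the
counts have variance at most $N\theta_s$. The mean is then
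$N\theta_s\Ex\,d_s^\Lambda(\hat q)+O(\sqrt{N\theta_s})$. Thus
Eq.~(\ref{decomp}) gives
\begin{equation}\label{main}
R_N\ge\Ex[\Psi(\hat q)\log N+X]-O(\sqrt{N\theta}).
\end{equation}
Since $\Psi$ is bounded, the upper bound in (i) implies $\Ex X=O(\log N)$.

{\it Step 3: the distribution $\hat q$ is close to $\cQ_1$.} From
Eq.~(\ref{pinsker}) and $Z_i\le1+O(\theta)$ we get
\[
\frac1N\sum_{i,s}\big|p_i(s)-\pi(s)2^{h_s(\w^i)}\big|
\le\sqrt{2X/N}+X/N+O(\theta).
\]
The quantity $N^{-1}\sum_ip_i(s)1[w^i_m=a]$ is the conditional expectation,
given $\mathcal O$, of the empirical frequency of $(s,a)$ among the pairs
$(s_i,w_m^i)$. By (b), its mean distance from $\pi(s)P(a|s,m)$ is at most
$N^{-1/2}$. Combining the two estimates for $s\in\St_0$ gives
$\Ex\,\delta(\hat q)=O(\sqrt{(\log N)/N})$. By Markov's inequality, the event
$\delta(\hat q)>\varepsilon$ has probability $O(\sqrt{(\log N)/N})$.

{\it Step 4: the price of nonsingular arrays.} If $\w^i\in U$, there are two
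essential states at which $L_i=h_s(\w^i)-\log Z_i$ has distinct finite values.
The gap between these values, and the probabilities of both states under $r_i$,
are bounded below by positive constants. Lemma~4 therefore gives
$X\ge\frac12\log N-O(1)$ whenever $\hat q(U)\ge\varepsilon$.

By Eq.~(\ref{sep}), the bracket in Eq.~(\ref{main}) is at least
$\frac{\tau'}2\log N-O(1)$ when $\delta(\hat q)\le\varepsilon$. It is always at
least $-O(\log N)$. Step~3 now yields
\[
R_N\ge\tfrac{\tau'}2\log N-O(1+\sqrt{N\theta}).
\]
Since $N\theta=O(\log N)$ and $\tau'<\tau$ is arbitrary, this proves the lower
bounds in (i) and (ii).

For (iii), let $\St_0=\St$. A singular optimal channel gives $\tau=0$, and this
case was settled above. If there is none, then $\cQ_0$ is empty, and $\tau=1$ by
Eq.~(\ref{equal}). The last bound then applies with $\theta=0$ and $\tau'=1$.
$\square$

\pf{Regularity cannot be dropped.} Consider one measurement with eight outcomes.
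States $1$ and $2$ give uniform outcomes on the first and the last four values,
respectively. State $3$ gives
$(\frac12,\frac18,\frac18,\frac18,\frac18,0,0,0)$. All three distributions have
relative entropy $1$ from the uniform distribution $q$. Thus $\cD=1$, and an
optimal prior must have uniform output. It follows that $\St_0=\{1,2\}$ and
$\tau=0$.

Let $\pi$ give weight $\theta=N^{-1/2}$ to state $3$ and equal weights to the
others. Use Eq.~(\ref{decomp}) with $h_s=\log(W_s/q)$ for all three states. The
first term is $N$. If $q_\pi$ is the output distribution, then
$\Ex\sum_i\log Z_i=ND(q_\pi\|q)=O(N\theta^2)=O(1)$.

Except with exponentially small probability, the first outcome occurs at least
$N/16$ times. At each such position, $L_i$ takes two values that differ by one,
each with probability at least $\theta$ for large $N$. Lemma~4 gives
$R_N\ge\frac14\log N-O(1)$, although $\tau=0$.

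\pf{Proof of Theorem 2.} Choose finitely many of the functions $P(a|\cdot,m)$,
say $e_1,\dots,e_n$, that together with the constants span all of them. Replace
$\cK$ by its image under $(e_1,\dots,e_n)$. This preserves the hypotheses and
the statistics. Delete the outcomes that have probability zero on all of $\cK$.
The remaining ones have positive probability on its relative interior.

Let $B$ be the closed convex hull of the states. It is a compact subset of the
relative interior of $\cK$. Hence there are $\eta\in(0,1]$ and a polytope
$\Pi\subseteq\cK$, with $J$ vertices, such that
\[
x+\eta(x-x')\in\Pi\qquad\text{for all }x,x'\in B .
\]
A triangulation of $\Pi$ gives a continuous map from $x\in\Pi$ to a distribution
$T_x$ on the vertices with mean $x$. Drawing a vertex and then sampling every
measurement at it gives a channel in $\cV$ for any finite game with states in
$\Pi$. We call it the vertex channel. Its capacity is at most $\log J$, so
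$\cD\le\log J$. Two distinguishable states give $\cD>0$.

{\it Upper bound.} Place the origin in the relative interior of $B$, and put
$\epsilon=\eta/N$. Let $\St_N$ be a maximal $c\epsilon$-separated subset of the
states, where $c$ is a small constant. It has $N^{O(1)}$ elements. Comparing
support functions shows that $B\subseteq(1+\epsilon)\,\mathrm{conv}\,\St_N$.

Consider the game with states $(1+\epsilon)\St_N$ and any finite set of the
measurements. We have
\[
(1+\epsilon)s=(1-1/N)\,s+(1/N)(1+\eta)s .
\]
Mix an optimal channel for $\St_N$ with the vertex channel for $(1+\eta)\St_N$,
using these weights. By convexity, the resulting $W$ has capacity at most
$\cD+(\log J)/N$.

Take a distribution minimizing $\max_sD(W_s\|\cdot)$, and mix it with the
average of the $W_s$, giving the latter weight $1/(2N)$. The resulting $q$
satisfies
\[
D(W_s\|q)\le\cD+(1+\log J)/N,\qquad W_s/q\le2N|\St_N| .
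\]
Under $W_s$, the event $\log(W_s/q)<-x$ has probability at most $2^{-x}$. So the
variance of $\log(W_s/q)$ is $O(\log^2N)$. By Eq.~(\ref{product}), the $N$-fold
game has
\[
F\le N\cD+\tfrac12\log N+\log\log N+O(1),
\]
uniformly in the finite set of measurements.

By Lemma~1, there is a protocol with this cost, up to $\log e$, for all the
measurements at once. To simulate $\G^N$, Alice independently replaces each of
her states by a random element of $(1+\epsilon)\St_N$ with the same mean, and
runs this protocol. The probabilities are affine in each state, so the
simulation is exact. Its cost is no larger, because the cost is a supremum over
priors.

{\it Lower bound.} For each $N$, choose a finite subgame with rate
$\cD'\ge\max(\cD-1/N,\cD/2)$ that includes the measurements containing
$e_1,\dots,e_n$. Let $\rho$ and $f$ belong to this subgame, and use the
decomposition with $\pi=\rho$ and $h=f$. Restricting a game cannot raise its
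cost, so Eq.~(\ref{basic}) gives $\cC_N\ge N\cD-1+\Ex X$. We may assume that
$\Ex X\le\log N$. All constants below are independent of the subgame.

We first show that the distributions $r_i$ are not too far from $\rho$. The
functions $f_s$ are finite. For $x\in\cK$, let $\langle f_s\rangle_x$ be the
mean of $f_s$ under the marginals $P(\cdot|x,m)$. It is affine in $x$. Let
$\bar s$ be the mean of $\rho$. Apply Eq.~(\ref{weak}) to the vertex channel for
the states $s+\eta(s-\bar s)$. This gives
\[
(1+\eta)\cD'-\eta\sum_s\rho(s)\langle f_s\rangle_{\bar s}\le\log J .
\]
Put $\beta_i=D(\rho\|r_i)=\log Z_i-\sum_s\rho(s)f_s(\w^i)$, and let $\bar\beta$
be the average of the $\beta_i$. We have $Z_i\le1$, and $w^i_m$ has law
$P(\cdot|\bar s,m)$. Therefore
\begin{equation}\label{beta}
\Ex\bar\beta\le(\log J)/\eta .
\end{equation}

We next show that the $r_i$ are not too close to $\rho$. Optimality of $\rho$
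and data processing give $I(\rho,T)\ge\cD/2$ for the channel $x\mapsto T_x$. By
uniform continuity, $I(\rho,T)$ tends to zero uniformly as the variances of
$e_1,\dots,e_n$ under $\rho$ tend to zero. Hence some $e_j=P(a|\cdot,m)$ has
variance at least $4\alpha$, for a constant $\alpha\in(0,1)$. By (b), the
variable
\[
V=\frac1N\sum_i[e_j(s_i)-e_j(\bar s)]\,1[w^i_m=a]
\]
has mean at least $4\alpha$ and variance at most $1/N$. Writing $\mathrm{TV}$
for the total variation distance, we also have
\[
\Ex[V|\mathcal O]\le\frac1N\sum_i\mathrm{TV}(p_i,\rho).
\]
Combine these facts with Eq.~(\ref{pinsker}) and Markov's inequality. Outside an
event of probability $O(\sqrt{(\log N)/N})$, the average of
$\mathrm{TV}(r_i,\rho)$ is at least $2\alpha$. Then at least $\alpha N$ indices
have $\mathrm{TV}(r_i,\rho)\ge\alpha$. At least $\alpha N/2$ of these also have
$\beta_i\le2\bar\beta/\alpha$.

Fix such an index, and put $\phi=r_i/\rho$. The bound on the total variation
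gives
\[
r_i(\phi>1)\ge\alpha,\qquad\rho(\phi\le1-\alpha/2)\ge\alpha/2 .
\]
Moreover,
$\Ex_\rho(-\log\phi)_+=\beta_i+\Ex_\rho(\log\phi)_+\le\beta_i+1$. With
$\omega=4(1+2\bar\beta/\alpha)/\alpha$, Markov's inequality gives
$\rho(\phi<2^{-\omega})\le\alpha/4$. Consequently
\[
r_i(\phi\le1-\alpha/2)\ge2^{-\omega}\alpha/4 .
\]
An interval of length $\alpha/2$ cannot contain values of $L_i=\log\phi$ from
both events $\phi>1$ and $\phi\le1-\alpha/2$. So Lemma~4 applies with
$\ell=\alpha/2$, $c=2^{-\omega}\alpha/4$ and $k\ge\alpha N/2$. It gives
\[
X\ge\tfrac12\log N-O(1+\bar\beta)
\]
outside the exceptional event. On that event $X\ge0$. Taking expectations and
using Eq.~(\ref{beta}), we obtain $\Ex X\ge\frac12\log N-O(1)$. $\square$

\end{document}
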